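# Optimal estimation of normalising constants with intractable proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balance heuristic estimates a normalising constant from a pool of $K$ randomly selected proposals, at a cost that does not grow with $K$. It cannot be computed when the proposal is available only as a joint density of the point and its label. Medina-Aguayo and Everitt raised the problem of replacing it in that case. We solve this problem up to absolute constants. We construct nonnegative weights that are exactly unbiased for the Rao-Blackwellized weights, and bound their variance for arbitrary targets and proposals. Let $R$ measure the mismatch between the target and the mixture, and $M$ the dissimilarity of the proposals. Relative error $\varepsilon$ then costs of order $(R+M)\varepsilon^{-2}+(RMK)^{1/3}\varepsilon^{-4/3}$ draws and density evaluations, against $RK\varepsilon^{-2}$ for Rao-Blackwellization. A matching lower bound holds for all adaptive algorithms, simultaneously in the four parameters. The second term is the price of intractability.

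## 1 Introduction

Marginal likelihoods and other normalising constants are often estimated by importance sampling from several proposals. The standard way to combine the draws is the balance heuristic (Veach & Guibas, 1995; Owen & Zhou, 2000). Cheaper versions partition the proposals (Elvira et al., 2015) or use a random selection of them (Medina-Aguayo & Everitt, 2019; West et al., 2020). All of these need the normalised density of each proposal.

Medina-Aguayo & Everitt (2019) pointed out that these densities may be missing. When a label records the outcome of an ordering, as in tracking or mixture models, one can draw a pair $(X,L)$ and evaluate its joint density, but not the probability of the label. Summing over the $K$ labels gives the Rao-Blackwellized estimator, at $K$ evaluations per point. They proposed three cheaper estimators. Two are biased, and all three deteriorated in their experiments for large $K$. They suggested that good estimates may require concentrated labels.

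In this work we determine what can be achieved in this setting. We give an unbiased estimator that needs no knowledge of the label distribution, and prove that its cost is optimal. With $R$ and $M$ as defined in Section 3, the number of draws and evaluations needed for relative error $\varepsilon$ is of exact order

$$
\frac{R+M}{\varepsilon^{2}}+\frac{(RMK)^{1/3}}{\varepsilon^{4/3}}. \tag{1}
$$

The first term alone is the cost when the label probabilities are known. So no method matches the balance heuristic in general, but Rao-Blackwellization is far from optimal. Concentrated labels are not required: for nearly uniform labels our variance bound does not depend on $K$.

The closest earlier results concern the estimation of a sum from weighted and uniform samples. This is our problem when every proposal equals the target. Motwani et al. (2007) found the exponent $1/3$ there, and Beretta & Tětek (2022) obtained the order $K^{1/3}\varepsilon^{-4/3}$. Bhattacharya et al. (2026) give instance-wise bounds for weighted sampling. The idea of combining repeated labels with uniformly chosen ones comes from this literature. Its algorithms observe the probability of each label up to a common factor, which is not possible for general proposals. Our contributions are the treatment of arbitrary proposals, the unbiased weights, and the sharp joint dependence on $R$, $M$ and $K$.

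We also borrow the use of a search time as an estimate of a reciprocal, from Karp et al. (1989). Their algorithm for unions of sets was shown to be optimal by Bringmann et al. (2024), and the term $M/\varepsilon^2$ in (1) is the analogue of that bound. Our acceptance probabilities have the form used in bridge sampling (Meng & Wong, 1996). Backward kernels (Del Moral et al., 2006) and their recursive versions (Lew et al., 2022) also give unbiased weights, with variances governed by $\chi^2$-divergences from the conditional law of the label.

Section 2 presents the estimator and its variance bound. Section 3 establishes (1). We close with a discussion in Section 4. Proofs are in Appendix 1.

## 2 An unbiased estimator for intractable proposals

### 2.1 Overview of the problem

Let $\pi=\tilde\pi/Z$ be a probability density with respect to a measure $\mu$ on $\mathcal X$. The joint proposal on $\mathcal X\times\{1,\dots,K\}$ and its marginal are

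$$
\bar q(x,l)=\alpha_l\,q_l(x),\qquad \psi(x)=\sum_{l=1}^K\bar q(x,l).
$$

We call $(\tilde\pi,\bar q)$ a *problem*, and assume only that $\psi>0$ wherever $\pi>0$. The label probabilities $\alpha_l$ and the conditional densities $q_l$ are unavailable. Two operations are allowed:

- a *draw* returns an independent pair $(X,L)\sim\bar q$;
- an *evaluation* returns $\tilde\pi(x)$ and $\bar q(x,l)$ at any chosen $(x,l)$.

We aim to use about $N$ draws and $m\ge N$ evaluations. The Rao-Blackwellized estimator gives $X_n$ the weight $\tilde\pi(X_n)/\{N\psi(X_n)\}$ and needs $m=NK$. The balance heuristic would give it the weight $\tilde\pi(X_n)/\sum_{k=1}^N q_{L_k}(X_n)$, with $m=N^2$. Throughout we write

$$
p=\frac mK,\qquad \nu_l=N\alpha_l,\qquad \lambda_l(x)=\frac{N\bar q(x,l)}{\pi(x)} .
$$

### 2.2 The recapture estimator

Given a point $x$, we search through random labels until one is accepted. The search lasts for an exponential time with an unknown rate $J(x)$. The number of searches is also random. It is chosen using the label that produced $x$, so that its mean is proportional to $J(x)/\psi(x)$. The unknown rate then cancels from the expected total duration.

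Algorithm 1 carries this out. It takes a guess $z>0$ of $Z$, which affects the cost and the variance but not the mean.

> **Algorithm 1: Recapture estimator**
>
> 1. Draw three independent samples from $\bar q$, each of size $\mathrm{Poisson}(N)$. Call the first $\{(X_n,L_n)\}_n$. Let $C_l$ and $D_l$ count the occurrences of label $l$ in the second and third.
> 2. For $\tilde\pi(x)>0$ define the following, to be computed only when needed:
> $$\ell_l(x)=\frac{Nz\,\bar q(x,l)}{\tilde\pi(x)},\qquad g_l(x)=\frac1{\ell_l(x)+1+D_l},\qquad f_l(x)=\frac{p}{\ell_l(x)+p}.$$
> 3. Give each $X_n$ with $\tilde\pi(X_n)>0$ a Poisson number of marks, with mean $C_{L_n}g_{L_n}(X_n)+f_{L_n}(X_n)$.
> 4. For each mark on a point $x$, make trials at the times of a Poisson process of rate $N+m$, until one succeeds.
>    - With probability $N/(N+m)$, a trial takes the label $l$ of a fresh draw and succeeds with probability $\ell_l(x)g_l(x)$.
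>    - Otherwise it takes a uniform label $l$ and succeeds with probability $\ell_l(x)/\{\ell_l(x)+p\}$.
> 5. Let $T_n$ be the total duration of the searches for $X_n$. Output the weights $W_n=zT_n$ and $\widehat Z_z=\sum_nW_n$.

The count $C_{L_n}$ records how often the label of $X_n$ is recaptured. The counts $D_l$ prevent frequent labels from dominating the search. The variance is controlled by

$$
I(x)=\sum_{l=1}^K\min\Big\{\lambda_l(x),\;p+\nu_l\min\{1,\lambda_l(x)\}\Big\},
\qquad V=E_{X\sim\pi}\left(\frac1{I(X)}\right). \tag{2}
$$

**Theorem 1.** *For every problem and every $z>0$, Algorithm 1 satisfies*

$$
E(W_n\mid X_n)=\frac{\tilde\pi(X_n)}{N\psi(X_n)},\qquad E(\widehat Z_z)=Z,\qquad
\operatorname{var}(\widehat Z_z/Z)\le 27\max\{1,z/Z\}\,V .
$$

*On average it uses $3N+NZ/z$ draws and $N+(N+m)Z/z$ evaluations.*

*Remark 1.* Replacing $I$ by $\sum_l\lambda_l$ would turn $V$ into $N^{-1}\int\pi^2/\psi\,d\mu$, the usual bound for the Rao-Blackwellized estimator. In (2), the contribution of each label is limited by the chance of finding it uniformly or recapturing it. The first identity also shows that $\sum_nW_n\varphi(X_n)$ is unbiased for $\int\varphi\tilde\pi\,d\mu$, for every $\pi$-integrable $\varphi$.

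**Example 1.** Let $q_l=\pi$, and let $\alpha$ be uniform on an unknown set of $s$ labels. Then

$$
I=\min\{N,\ ms/K+N^2/s\}\ \ge\ N\min\{1,2\sqrt p\,\}.
$$

The estimators $\widehat Z_{GF_1}$ and $\widehat Z_{GF_2}$ of Medina-Aguayo & Everitt (2019) both equal $Z\{s/(KN)+2sH/N^2\}$, where $H$ counts the pairs of draws with equal labels. Their relative variance is $2(N-1)(s-1)/N^3$. For $s=K/2$ this is about $K/N^2$, whereas $V\le2/N$.

### 2.3 Choosing the scale

The total search time has mean $Z/z$. A suitable $z$ can therefore be found by lowering it until the searches take one unit of time.

> **Algorithm 2: Self-tuned recapture estimator**
>
> 1. Perform step 1 of Algorithm 1. If no $X_n$ has $\tilde\pi(X_n)>0$, set $\zeta=0$. Otherwise run steps 2–4 with $z=2^j$, for $j\in\mathbb Z$ in decreasing order, with independent marks and searches. Stop as soon as the accumulated search time reaches $1$, and let $\zeta$ be the current value of $z$.
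> 2. Repeat this independently to obtain $\zeta'$, and set $z=\min\{\zeta,\zeta'\}$.
> 3. If $z>0$, output $\widehat Z=\widehat Z_z$ from a new run of Algorithm 1. Otherwise output the Rao-Blackwellized estimator from $\lceil N\rceil$ new draws.

Given the samples, the mean number of marks at level $j$ is $O(2^{-j})$. Hence there is a highest level that carries a mark. Generating the marks needs only one evaluation per point, for all levels together.

**Theorem 2.** *For every problem, Algorithm 2 terminates almost surely, $E(\widehat Z)=Z$ and $\operatorname{var}(\widehat Z/Z)\le108V$. With probability at least $1-325V$ it uses at most $50N$ draws and $50m$ evaluations. If it is made to output $0$ rather than exceed these limits, its relative mean squared error is at most $433V$.*

*Remark 2.* The uniform distribution in step 4 can be replaced by any auxiliary distribution $\beta_x$ that can be sampled and evaluated, and is positive wherever $\bar q(x,\cdot)$ is. Theorems 1 and 2 and their proofs hold with $p$ replaced by $m\beta_x(l)$.

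## 3 The cost of intractability

### 3.1 Measuring the quality of the proposals

Let $\mathcal P(K,R,M)$ be the class of problems with $K$ labels for which

$$
\int\frac{\pi(x)^2}{\sum_l\alpha_l\min\{Rq_l(x),\,M\pi(x)\}}\,\mu(dx)\le1. \tag{3}
$$

For instance, (3) holds if at each $x$ a randomly selected proposal satisfies $q_l(x)\ge(M/R)\pi(x)$ with probability at least $1/M$. Condition (3) implies $\int\pi^2/\psi\,d\mu\le R$. The next result shows that it follows from two second-moment bounds, and that it controls $V$.

**Proposition 1.** *(a) Condition (3) holds if*

$$
\int\frac{\pi^2}{\psi}\,d\mu\le \frac R2\qquad\text{and}\qquad E_{X\sim\pi}\left(\sum_l\alpha_l\frac{q_l(X)^2}{\psi(X)^2}\right)\le \frac M2 .
$$

*(b) Under (3), $V\le\max\{R,\,M,\,\sqrt{RMK/m}\}/N$.*

*(c) Under (3), if $N\alpha_l\le m/K$ for all $l$, then $V\le\max\{R,M\}/N$.*

**Example 2.** The running example of Medina-Aguayo & Everitt (2019) has $\pi=\mathcal N(0,1)$ and $q_l=\mathcal N(\mu_l,2)$, so that $q_l\ge\pi e^{-\mu_l^2/2}/\sqrt2$. If the labels with $|\mu_l|\le1$ have total probability $\delta$, then (3) holds with $M=1/\delta$ and $R=\sqrt{2e}/\delta$. For uniform labels, part (c) gives $V\le\sqrt{2e}/(\delta N)$ for every $K$, already with $m=N$. Diffuse labels were the hardest case in their experiments.

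### 3.2 The minimax error

Define

$$
\mathcal E(N,m)=\inf_{\widehat Z}\ \sup_{\mathcal P(K,R,M)}E\big\{(\widehat Z/Z-1)^2\big\}.
$$

The infimum is over all randomised adaptive algorithms, biased or not, that use at most $N$ draws and $m$ evaluations. They may know $K$, $R$ and $M$, and may evaluate at arbitrary points. We take $\mathcal X=[0,1]$ with Lebesgue measure. The upper bound below holds on any space.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $R\ge2$ and $2\le M\le K$. Let $N\le m$ be positive integers, and suppose that either $m=N$ or $M\le R$. Then*

$$
c_1\le\frac{\mathcal E(N,m)}{\min\Big\{1,\ \big(R+M+\sqrt{RMK/m}\,\big)/N\Big\}}\le c_2 .
$$

*In particular, for $\varepsilon^2<c_1$, the least total number of draws and evaluations that guarantees relative mean squared error $\varepsilon^2$ on $\mathcal P(K,R,M)$ is of order (1).*

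*Remark 3.* Suppose that $\alpha$ is known and $m=N$. Remark 2 with $\beta_x=\alpha$ and the proof of Proposition 1(c) give $V\le\max\{R,M\}/N$. Steps 1 and 2 in the proof of Theorem 3 use problems with known $\alpha$, so this order is optimal. The second term of (1) is thus entirely due to intractability.

*Remark 4.* Take the budget of the balance heuristic, $m=N^2$, with $R=M$ fixed. The error $O(1/N)$ is attainable if and only if $K=O(N^2)$, and the error can tend to zero if and only if $K=o(N^4)$. For $R=M=2$, the problems that force these limits have every proposal equal to the target. The balance heuristic would be exact on them.

## 4 Discussion

The difficulty of an intractable proposal is not monotone in the spread of its labels. Concentrated labels are recaptured, and diffuse labels are found by uniform trials. The hard case lies in between, and Theorem 3 shows that no other strategy does substantially better there. Algorithm 2 attains the optimal order without knowing $\alpha$, $R$ or $M$.

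The results have some limits. The constants are not optimised. The unbiased estimator has a guarantee on its expected cost when $Z$ is known within a constant factor; otherwise the cost guarantee holds with high probability. The lower bound is for the class (3), and we do not claim it for the smaller class in Proposition 1(a). It also treats the densities as black boxes, so known structure in a particular model may allow faster methods.

## Appendix 1: Proofs

### Proof of Theorem 1

Put $c=z/Z$, so that $\ell_l=c\lambda_l$. We suppress the argument $x$ and write $E_\pi$ for integration against $\pi$. The counts $C_l$ and $D_l$ are independent $\mathrm{Poisson}(\nu_l)$ variables. Define

$$
h_l=C_lg_l+f_l,\qquad \bar h_l=\nu_lg_l+f_l,\qquad J=\sum_l\ell_l\bar h_l>0 .
$$

*Mean and cost.* During a search, successes with label $l$ occur at rate $\nu_l\ell_lg_l+p\ell_l/(\ell_l+p)=\ell_l\bar h_l$. Given $D$, its duration is therefore exponential with rate $J$.

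Given $X_n=x$, the label $L_n$ equals $l$ with probability $\ell_l/\sum_k\ell_k$. Hence

$$
E(W_n\mid X_n=x,D)=z\sum_l\frac{\ell_l}{\sum_k\ell_k}\,\frac{\bar h_l}{J}=\frac z{\sum_k\ell_k}=\frac{\tilde\pi(x)}{N\psi(x)} .
$$

Thus $S=\sum_nT_n$ satisfies $E(S\mid D)=1/c$, and $\widehat Z_z=zS$ is unbiased. On average a search lasts $1/J$ and uses $N/J$ draws and $(N+m)/J$ evaluations. Adding the three samples, and one evaluation per $X_n$, gives the stated costs.

*An auxiliary bound.* Let $Q=J^{-2}\sum_l\ell_l\nu_l^2g_l^2$. We claim that, for each $x$,

$$
E_D(Q)\le2E_D(1/J). \tag{4}
$$

Put $F_l=\nu_l\ell_lg_l/J^2$. Then $\sum_lF_l\le1/J$ and $Q\le\sum_l\nu_lF_l/(1+D_l)$. Regard $F_l$ as a function of $D_l$, with the other counts fixed. Since $\nu_lP(D_l=d)/(1+d)=P(D_l=d+1)$,

$$
E\left(\frac{\nu_lF_l(D_l)}{1+D_l}\right)=E\big\{F_l(D_l-1)\mathbb 1(D_l\ge1)\big\}.
$$

Lowering $D_l$ by one at most doubles $g_l$ and does not decrease $J$. The right side is therefore at most $2E\{F_l(D_l)\}$. Summing over $l$ gives (4).

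*Variance.* On $\{\pi>0\}$, the first sample is a Poisson process with intensity $N\bar q(x,l)=c^{-1}\ell_l(x)\pi(x)$. Given $C$ and $D$, the time spent on a point $(x,l)$ has mean $h_l/J$ and second moment $(2h_l+h_l^2)/J^2$. By the moment formulae for compound Poisson sums,

$$
E(S\mid C,D)=\frac1cE_\pi\sum_l\frac{\ell_lh_l}{J},\qquad
\operatorname{var}(S\mid C,D)=\frac1cE_\pi\sum_l\frac{\ell_l(2h_l+h_l^2)}{J^2}.
$$

Because $f_l,g_l\le1$,

$$
E_C(2h_l+h_l^2)=2\bar h_l+\nu_lg_l^2+(\nu_lg_l+f_l)^2\le5\bar h_l+\nu_l^2g_l^2 .
$$

Consequently $E_C\operatorname{var}(S\mid C,D)\le c^{-1}E_\pi(5/J+Q)$. Next, the Cauchy–Schwarz inequality and $E_\pi(\ell_l)\le c\nu_l$ give

$$
\operatorname{var}_C E(S\mid C,D)=\frac1{c^2}\sum_l\nu_l\left(E_\pi\frac{\ell_lg_l}{J}\right)^2
\le\frac1{c^2}\sum_l\nu_lE_\pi(\ell_l)\,E_\pi\frac{\ell_lg_l^2}{J^2}\le\frac1cE_\pi(Q).
$$

Since $E(S\mid D)$ is constant, these bounds and (4) yield

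$$
\operatorname{var}(\widehat Z_z/Z)=c^2\operatorname{var}(S)\le9c\,E_\pi E_D(1/J). \tag{5}
$$

Write $J=\sum_iw_i$, where the $w_i$ are the nonzero terms among $\nu_l\ell_lg_l$ and $\ell_lf_l$. Put $\bar w_i=1/E_D(1/w_i)$ and $\bar J=\sum_i\bar w_i$. By Cauchy–Schwarz, $\bar J^2/J\le\sum_i\bar w_i^2/w_i$. Taking expectations gives $E_D(1/J)\le1/\bar J$. Each $1/w_i$ is affine in $D$, so

$$
\bar J=\sum_l\left(\frac{\nu_l\ell_l}{\ell_l+1+\nu_l}+\frac{p\ell_l}{\ell_l+p}\right)
\ge\frac13\sum_l\big(\min\{\ell_l,\nu_l,\nu_l\ell_l\}+\min\{\ell_l,p\}\big)\ge\frac{\min\{1,c\}}3\,I .
$$

The last step uses $\min\{a,b\}+\min\{a,b'\}\ge\min\{a,b+b'\}$. Substituting into (5) completes the proof. ∎

### Proof of Theorem 2

Let $S_j$ be the time that level $j$ of a pilot run would take if completed. Then $2^jS_j$ has the law of $\widehat Z_{2^j}$. Suppose some $\tilde\pi(X_n)>0$. At that point, $f_{L_n}\to1$ and $J\to0$ as $j\to-\infty$. The levels are independent given the samples, so some $S_j$ exceeds $1$ almost surely. This proves termination.

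By Markov's inequality,

$$
P(\zeta\ge y)=P\Big(\sum_{j:\,2^j\ge y}S_j\ge1\Big)\le\frac{2Z}y .
$$

Hence $E\max\{1,z/Z\}\le1+\int_1^\infty\min\{1,4/y^2\}\,dy=4$.

The output is unbiased given $z$. If $z=0$, its relative variance is at most $N^{-1}\int\pi^2/\psi\,d\mu\le V$, because $I\le N\psi/\pi$. Theorem 1 now gives $\operatorname{var}(\widehat Z/Z)\le108V$.

Choose $j$ with $Z/4<2^j\le Z/2$. If $\zeta\le Z/4$, then $S_j<1$ and so $2^jS_j<Z/2$. By Chebyshev's inequality this has probability at most $108V$. Therefore $P(z\le Z/4)\le216V$. Similarly $P(\widehat Z>2Z)\le108V$. Outside these two events, the total search time is $2+\widehat Z/z\le10$.

Place all the searches consecutively on one Poisson process. The nine samples and the trials up to time $10$ use a Poisson number of draws with mean $19N$. They use a Poisson number of evaluations with mean $3N+10(N+m)\le23m$. By Chebyshev's inequality, the probability of exceeding $50N$ draws or $50m$ evaluations is at most $1/N$. Jensen's inequality gives $V\ge1/E_\pi(I)\ge1/N$, so the total failure probability is at most $325V$.

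The output $0$ has relative squared error $1$, which gives the last claim. ∎

### Proof of Proposition 1

For (a), the Cauchy–Schwarz inequality gives

$$
\psi^2\le\Big(\sum_l\alpha_l\min\{Rq_l,M\pi\}\Big)\Big(\frac\psi R+\frac{\sum_l\alpha_lq_l^2}{M\pi}\Big).
$$

Divide by the first factor on the right, multiply by $\pi^2/\psi^2$ and integrate.

For (b), put $y_l=q_l/\pi$, so that $\lambda_l=\nu_ly_l$. The $l$th term of $I$ is at least

$$
\min\{\nu_ly_l,\ \nu_l,\ p+\nu_l^2y_l\}\ge\nu_l\min\{y_l,1,\sqrt{py_l}\}\ge\frac{\nu_l\min\{Ry_l,M\}}{\max\{R,M,\sqrt{RM/p}\}}.
$$

The last step uses $\min\{Ry_l,M\}\le\sqrt{RMy_l}$. Now sum over $l$ and apply (3).

For (c), we have $p\ge\nu_l$. The $l$th term is then at least $\nu_l\min\{y_l,1\}$, and we conclude in the same way. ∎

### Two lemmas for the lower bound

A *finite problem* is a problem on a finite set with a finite measure $\mu$. An algorithm for finite problems is *blind* if it is told neither $\mu$ nor the drawn points. It sees the labels $L_n$, and may request $\tilde\pi(X_n)$ and $\bar q(X_n,l)$ for any $n$ and $l$.

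**Lemma 1.** *Fix a finite family of finite problems and $\delta>0$. Each can be replaced by a random problem on $[0,1]$, with the same $Z$, $\alpha$ and integral in (3), so that the following holds. For every algorithm on $[0,1]$ with budget $(N,m)$, there is a blind algorithm with the same budget whose output law is within $\delta$ of it in total variation, on every problem in the family.*

*Proof.* Place intervals of lengths $\eta\mu(\{x\})$ end to end in $[0,1]$. On the interval for $x$, use the values $\tilde\pi(x)/\eta$ and $\bar q(x,l)/\eta$. Elsewhere use zero. Cut $[0,1]$ into $H$ equal cells and permute them uniformly at random. The stated quantities are unchanged.

The blind algorithm runs the given one. It presents each draw as a uniform point in a uniformly chosen unvisited cell. It forwards evaluations that fall in the cell of an earlier draw, dividing the answers by $\eta$. It answers all other evaluations with zero.

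The two runs can be coupled until one of two events occurs:

1. A draw falls in a previously drawn cell, or in a cell containing an interval endpoint. For fixed $\eta$, the probability of this tends to zero as $H\to\infty$.
2. An evaluation falls in an unvisited cell that meets an interval. The unvisited cells remain in uniformly random order, so this has probability at most $m\{\eta\mu(\mathcal X)H+1\}/(H-N-m)$.

Take $\eta$ small and then $H$ large. ∎

**Lemma 2.** *Let $\gamma_1,\gamma_2,\dots$ be independent and uniform on a set of size $G$. A procedure, whose other information is independent of them, asks at most $m$ adaptive questions of the form "is $\gamma_i=g$?". The expected number of indices that it guesses correctly is at most $2m/G$.*

*Proof.* Condition on everything except $\gamma_i$. Let $k\le G$ be the number of distinct guesses about $\gamma_i$ that would be made if all were answered negatively. The probability of a correct guess is $k/G$. The expected number of guesses about $\gamma_i$ is at least $\sum_{j=0}^{k-1}(1-j/G)\ge k/2$. Take expectations and sum over $i$. ∎

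### Proof of Theorem 3

For the upper bound, apply Theorem 2 and Proposition 1(b) with parameters $N/50$ and $m/50$. These need not be integers. The constant estimate $0$ shows that $\mathcal E\le1$.

For the lower bound, Lemma 1 lets us work with blind algorithms and finite problems. Two further reductions change only the constants.

- If $M<R<8M$, replace $R$ by $M$. This shrinks the class.
- If $\max\{R,M,\sqrt{RM/p}\}/N>1$, double $N$ and $m$ repeatedly until this quantity is at most $1$. It is then at least $2^{-3/2}$, and a larger budget cannot increase $\mathcal E$.

Below, $\kappa\le1/10$ is a small absolute constant.

**Step 1: the term $R/N$.** Use one label and two points $a,b$, with $\mu(a)=Z$, $\mu(b)=1-Z$, $\bar q=1$ and $\tilde\pi=\mathbb 1_{\{a\}}$. Take $Z=1/R$ or $Z=(1+\theta)/R$, where $\theta=\kappa\sqrt{R/N}$. Both problems satisfy (3).

A blind algorithm sees at most $N$ Bernoulli$(Z)$ variables. The Kullback–Leibler divergence between the two cases is at most $2N\theta^2/R=2\kappa^2$. Le Cam's two-point argument shows that $\mathcal E$ is at least a constant times $R/N$.

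**Step 2: the term $M/m$.** Use $k=\lfloor M\rfloor$ labels. The points are the singletons of labels, each of measure $(1-t)/k$, and the unordered pairs, each of measure $t/\{k(k-1)\}$. Put $\tilde\pi=1$ and $\bar q(x,l)=\mathbb 1(l\in x)$. Then $\alpha_l=1/k$ and $Z=1-t/2$. Condition (3) holds because $\min\{RZ,M/k\}\ge1$.

A draw can be generated from a uniform label, a uniform partner among the other labels, and a Bernoulli$(t)$ coin that decides whether the partner belongs to the point. The coin affects an answer only if the algorithm guesses the partner. By Lemma 2, with probability at least $0.99$ it sees at most $200m/(k-1)\le600m/M$ coins.

For small $\kappa$, this many coins cannot distinguish $t=1/2$ from $t=1/2+\kappa\sqrt{M/m}$. Hence $\mathcal E$ is at least a constant times $M/m$.

**Step 3: the term $\rho=\sqrt{RM/p}/N$.** Since $m=N$ or $M\le R$, Steps 1 and 2 give a lower bound of order $\max\{R,M\}/N$. We may therefore assume that $\sqrt{RM/p}\ge\Delta\max\{R,M\}$, for a large absolute constant $\Delta$ to be chosen last. Thus

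$$
p\le\Delta^{-2}\min\{R/M,\,M/R\},\qquad\rho\le1 .
$$

Set

$$
(u,w,G)=\begin{cases}(2/R,\ 0,\ \lfloor M/R\rfloor)&\text{if }R\le M,\\ (4/R,\ 3/(2M),\ 1)&\text{if }R\ge8M,\end{cases}
\qquad s=\Big\lceil N\sqrt{u(u+w)G/p}\,\Big\rceil .
$$

In both cases

$$
u+w\le1,\qquad 4\le \frac{RMu(u+w)}G\le8,\qquad pG\le\Delta^{-2},\qquad \frac{u+w}u\le\max\{1,R/M\}.
$$

Together with $N\le m=pK$ and $\rho\le1$, these give, for large $\Delta$,

$$
s<K,\qquad G\le N\le \frac K2,\qquad s\rho\ge\frac{2G}p\ge2\Delta^2G^2, \tag{6}
$$

$$
\frac{N(u+w)}s\le\frac1\Delta,\qquad \frac{sp}G+\frac{N^2u(u+w)}s\le\frac9\rho . \tag{7}
$$

*The random problem.* There are $K$ roles: $s$ candidates, one sink, and $K-s-1$ idle roles. Assign them to the labels by a uniformly random bijection. Independently, give each label $l$ a uniform block $\gamma_l\in\{1,\dots,G\}$.

For $0\le\theta\le\theta_1=\kappa\sqrt\rho$, give the candidates independent states

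$$
(\xi,\omega)=(0,0),\ (1,0),\ (1,1)\quad\text{with probabilities}\quad\frac{1-\theta}2,\ \ \frac14+\frac\theta2,\ \ \frac14 .
$$

A candidate has $v_l=2u\xi/s$ and $v'_l=4w\omega/s$. The sink has $v_l=0$ and $v'_l=1-u-w$. An idle role has $v_l=v'_l=0$. Put

$$
\Lambda=\sum_l\{v_l+(1+\theta)v'_l\},\qquad Z=1/\Lambda .
$$

The points are $a_1,\dots,a_G$, where $\tilde\pi=1$, and $b_1,\dots,b_K$, where $\tilde\pi=0$. Define

$$
\mu(a_g)=Z/G,\qquad \bar q(a_g,l)=Gv_l\mathbb 1(g=\gamma_l),
$$

$$
\mu(b_k)=Z(1+\theta)v'_k,\qquad \bar q(b_k,l)=\mathbb 1(k=l).
$$

Then $\bar q$ is a probability density and $\int\tilde\pi\,d\mu=Z$. Raising $\theta$ adds labels that cover the target and makes each of them rarer there. These two changes almost cancel in what an algorithm observes.

*Membership and separation.* Call the problem good if $|\Lambda-1-\theta|\le\theta_1/4$, and every block has at least $0.9s/(2G)$ candidates with $\xi=1$ and at least $0.9s/(4G)$ with $\omega=1$.

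We have $E(\Lambda)=1+\theta$ and $\operatorname{var}(\Lambda)\le9/s$, and the block counts are binomial. By Chebyshev's inequality, the probability of not being good is at most $144/(\kappa^2s\rho)+600G^2/s$. By (6), this is below $0.01$ for large $\Delta$.

A good problem has $Z\ge8/9$. To verify (3), it suffices to show that at every $a_g$

$$
\sum_l\min\{RZ\bar q(a_g,l),\,M\alpha_l\}\ge1.
$$

- If $R\le M$, each candidate in block $g$ with $\xi=1$ contributes $2RGuZ/s$. The sum is at least $1.8Z$.
- If $R\ge8M$, each candidate with $\omega=1$ contributes at least $6Z/s$. The sum is at least $1.35Z$.

So good problems satisfy (3). They have $\Lambda\le1+\theta_1/4$ when $\theta=0$, and $\Lambda\ge1+3\theta_1/4$ when $\theta=\theta_1$. A fixed threshold on an estimate with relative error below $\theta_1/5$ therefore decides between these two values of $\theta$.

*Reduction to independent observations.* Let $\tau$ be a large absolute constant. Consider an experiment that reveals the following for each role, independently given the states:

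- counts $U\sim\mathrm{Poisson}\{\tau Nv/(1+\theta)\}$ and $U'\sim\mathrm{Poisson}(\tau Nv')$;
- whether the role is *exposed*, which happens with probability $\tau p/G$;
- the value of $\xi$, if the role is an exposed candidate.

Call its law $P_\theta$. We show that these observations suffice to simulate a blind algorithm, without knowing $\theta$. We may assume that the algorithm makes all its draws first.

The simulator generates the blocks $\gamma_l$ itself. It puts the counted items in random order and uses the first $N$ as draws. It gives distinct uniform labels to the roles that occur. An item counted by $U$ becomes the point $a_{\gamma_l}$, and one counted by $U'$ becomes $b_l$. Given that there are at least $N$ items, these draws have the correct law. Every drawn candidate has $\xi=1$, so all evaluations at drawn labels can be answered.

For an undrawn label $l$, the value of $\bar q$ is zero unless the point is $a_{\gamma_l}$. The first time that this pair is requested, the simulator needs a uniformly random unassigned role for $l$. It picks one uniformly among the exposed unassigned roles. This has the correct law, because given their number, the exposed undrawn roles form a uniform subset of the undrawn roles, independently of the states.

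By Lemma 2, with probability at least $0.99$ no more than $200m/G$ such roles are needed. By (6), the number available is binomial with mean at least $\tau m/(2G)$, and $m/G\ge1$. When $|\Lambda-1-\theta|\le\theta_1/4$, the number of items is Poisson with mean at least $0.9\tau N$. Hence, for large $\tau$, the simulation fails with probability at most $0.04$.

*Fisher information.* Only the observations on candidates depend on $\theta$. Put

$$
\sigma=\frac{2\tau Nu}{s(1+\theta)},\qquad t=\frac{4\tau Nw}s,\qquad h=\frac{1+\theta}2-\frac{1-e^{-t}}4\in[1/4,1].
$$

By (7), $\sigma+t\le1$ once $\Delta\ge4\tau$. Write $\mathrm{Po}_\sigma$ for the Poisson mass function. We split the Fisher information of an unexposed candidate into three parts.

1. The outcome $(U,U')=(i,j)$ with $j\ge1$ has probability $\mathrm{Po}_\sigma(i)\mathrm{Po}_t(j)/4$ and score $(\sigma-i)/(1+\theta)$. These outcomes contribute at most $t\sigma$.

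2. The outcome $(i,0)$ with $i\ge1$ has probability $h\,\mathrm{Po}_\sigma(i)$ and score
$$
\frac1{2h}+\frac{\sigma-i}{1+\theta}=\frac1{1+\theta}\left\{\frac{1-e^{-t}}{4h}+\sigma-(i-1)\right\}.
$$
The squared score is at most $(t+\sigma)^2+i(i-1)$. These outcomes contribute at most $(t+\sigma)^2\sigma+\sigma^2$.

3. The outcome $(0,0)$ has probability $(1-\theta)/2+he^{-\sigma}\ge1/4$. Its derivative is $-(1-e^{-\sigma})/2+h\sigma e^{-\sigma}/(1+\theta)$, which has modulus at most $\sigma$. It contributes at most $4\sigma^2$.

The sum is at most $6\sigma(\sigma+t)$. For an exposed candidate, the information is at most that of $(\xi,\omega,U,U')$, which is at most $2+\sigma\le3$. By (7), the total information satisfies

$$
F(\theta)\le s\left\{\frac{3\tau p}G+6\sigma(\sigma+t)\right\}\le48\tau^2\left\{\frac{sp}G+\frac{N^2u(u+w)}s\right\}\le\frac{432\tau^2}\rho .
$$

By the Cauchy–Schwarz inequality,

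$$
\|P_0-P_{\theta_1}\|_{TV}\le\frac12\int_0^{\theta_1}\sqrt{F(\theta)}\,d\theta\le11\tau\kappa .
$$

Fix $\tau$ as above, then $\kappa\le1/(110\tau)$, and then $\Delta$. The distance is now at most $0.1$.

*Conclusion.* Suppose that an algorithm has relative error below $\theta_1/5$ with probability at least $3/4$ on every problem in $\mathcal P(K,R,M)$. Apply Lemma 1 to the good problems for $\theta\in\{0,\theta_1\}$, with $\delta=0.01$. Simulating the resulting blind algorithm gives a test between $P_0$ and $P_{\theta_1}$. Each of its error probabilities is at most $0.25+0.01+0.01+0.04=0.31$.

Such a test requires total variation distance at least $0.38$, which is a contradiction. Therefore

$$
\mathcal E(N,m)\ge\frac14\left(\frac{\theta_1}5\right)^2=\frac{\kappa^2\rho}{100},
$$

which completes the lower bound.

Finally, an algorithm with $B$ operations in total has budget $(B,B)$, and an algorithm with budget $(B,B)$ uses at most $2B$ operations. Solving $(R+M)/B+\sqrt{RMK}/B^{3/2}\asymp\varepsilon^2$ for $B$ gives (1). ∎
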